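# Polyhedron Attention Module: A Short Proof of the Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu et al. [1, Theorem 4] bound the number of parameters that a Polyhedron Attention Module (PAM) needs to approximate the unit ball of $W^{n,\infty}([0,1]^p)$ uniformly. We prove their bound, with a constant that is never larger, from Taylor's theorem and one observation: a node of the tree can take a convex combination of its two subtrees. The approximant is a single PAM on the raw input. Its tree is unbalanced, and completing it costs no parameters under the conventions of [1]. The same observation gives a short proof of [1, Theorem 3], on reproducing ReLU networks with probability tending to one, for an arbitrary input distribution.

## Contents

- A Deriving the mixing rule
- B Every polynomial on the unit cube is the output of a PAM with constant leaves
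- C Proof of Theorem 1
- D Proof of Theorem 2
- E Implementation Detail

## A Deriving the mixing rule

A PAM [1] on $\mathbb R^p$ is built on a binary tree. Each internal node $i$ has a *split* $(W_i,b_i,U_i)$, and each node $v$ has a constant or affine value function $V_v$. Let $\mathcal P_v^l$ and $\mathcal P_v^r$ be the ancestors at which the path from the root to $v$ turns left and right. The output is $f_{PAM}=\sum_v a_vV_v$, where

$$
a_v(\mathbf x)=\prod_{i\in\mathcal P_v^l}\max(\min(W_i\mathbf x+b_i+U_i,2U_i),0)\prod_{i\in\mathcal P_v^r}\max(\min(-W_i\mathbf x-b_i+U_i,2U_i),0). \tag{1}
$$

The root has attention score $1$ and carries the global value function.

In Sections A–D, we take $U_i=\frac12$ and put value functions only on the leaves. Write $\sigma(t)=\max(\min(t,1),0)$ and $\ell(\mathbf x)=W_i\mathbf x+b_i+\frac12$. The two factors belonging to node $i$ in Eq. 1 are then $\sigma(\ell)$ and $\sigma(1-\ell)=1-\sigma(\ell)$. Hence, for any affine function $\ell$, joining two such PAMs $G$ and $H$ under a new root gives the PAM

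$$
[\ell;G,H]=\sigma(\ell)\,G+(1-\sigma(\ell))\,H. \tag{2}
$$

We call Eq. 2 the *mixing rule*. It is the recursion of hierarchical mixtures of experts [4], with a clipped linear gate. The numbers of leaves add under this rule.

We count all $p+2$ entries of every split and every leaf constant, including those that are zero or fixed in advance. A tree with $L$ constant leaves has $L-1$ splits, so its number of parameters is

$$
(p+2)(L-1)+L<(p+3)L\le 2^{p+1}L. \tag{3}
$$

## B Every polynomial on the unit cube is the output of a PAM with constant leaves

The following lemma carries out Horner's scheme with Eq. 2.

**Lemma 1** *For integers $p,n\ge1$, there is a tree with fixed splits and at most $np^{n-1}$ leaves that outputs, with suitable leaf constants, any given polynomial of total degree less than $n$ on $[0,1]^p$.*

**Proof:** By Eq. 2, replacing every leaf constant $u$ of $G$ by $\alpha u+\beta$ turns the output into $\alpha G+\beta$. On $[0,1]^p$ we also have

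$$
x_iG=[x_i;G,0],\qquad G+H=[\tfrac12;2G,2H].
$$

Thus multiplying by a coordinate costs one extra leaf, while adding two PAMs or adding a constant costs none.

For $n=1$, one leaf suffices. For $n\ge2$, write the polynomial as $\beta+\sum_{i=1}^p x_iP_i$ with each $P_i$ of degree less than $n-1$. By induction, it needs at most $p\big((n-1)p^{n-2}+1\big)\le np^{n-1}$ leaves. Only the leaf constants depend on the polynomial. □

## C Proof of Theorem 1

As in [1, 2, 3], let $F_{n,p}$ be the set of functions on $[0,1]^p$ whose weak derivatives of order at most $n$ are essentially bounded by $1$. Such a function $f$ is $C^{n-1}$, and its derivatives of order $n-1$ are $1$-Lipschitz for $\|\cdot\|_1$. The $(n-1)$-th derivative of $t\mapsto f(\mathbf c+t(\mathbf x-\mathbf c))$ therefore has Lipschitz constant at most $\|\mathbf x-\mathbf c\|_1^n$. By Taylor's theorem, the Taylor polynomial $P_{\mathbf c}$ of degree $n-1$ at $\mathbf c$ satisfies

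$$
|f(\mathbf x)-P_{\mathbf c}(\mathbf x)|\le \frac{\|\mathbf x-\mathbf c\|_1^n}{n!},\qquad \mathbf x,\mathbf c\in[0,1]^p. \tag{4}
$$

**Theorem 1** (cf. [1, Theorem 4]) *Let $p,n\ge1$ be integers, $\epsilon\in(0,1)$, and $N=\lceil(\frac{n!}{2^pp^n}\frac\epsilon2)^{-1/n}\rceil$. There is a binary tree, not necessarily complete, with fixed splits such that every $f\in F_{n,p}$ satisfies $\|f-f_{PAM}\|_{L^\infty([0,1]^p)}<\epsilon$ for suitable leaf constants. The number of parameters is less than*

$$
2np^{n-1}(N+1)^p\le 2p^n(N+1)^p(p+n-1).
$$

**Proof:** Put $M=\lceil N/2\rceil$ and $\delta=1/(nN)$, and divide $[0,1]^p$ into $M^p$ closed cubic cells of side $1/M$. For a box $B$ that is a union of cells, let $B^+$ be obtained by increasing each upper endpoint of $B$ by $\delta$ and intersecting with $[0,1]^p$. Set

$$
\eta=\frac{p^n}{n!\,N^n}\Big(1+\frac1n\Big)^n\le\frac{e\,\epsilon}{2^{p+1}}<\epsilon .
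$$

**Statement:** For each box $B$ made of $k$ cells, there is a PAM $G_B$ with at most $knp^{n-1}$ constant leaves such that $|f-G_B|\le\eta$ on $B^+$.

**Base Case:** Let $B$ be a cell with center $\mathbf c$. In each coordinate, a point of $B^+$ differs from $\mathbf c$ by at most $\frac1{2M}+\delta\le\frac1N(1+\frac1n)$. By Eq. 4 and Lemma 1, we can take $G_B=P_{\mathbf c}$.

**Inductive Step:** If $k>1$, cut $B$ along a grid hyperplane $x_i=t$ into a lower box $B_0$ and an upper box $B_1$, and put

$$
G_B=\Big[\frac{x_i-t}{\delta};\,G_{B_1},G_{B_0}\Big].
$$

Let $\mathbf x\in B^+$. If $G_{B_1}$ has positive weight at $\mathbf x$, then $x_i>t$, so $\mathbf x\in B_1^+$. If $G_{B_0}$ has positive weight, then $x_i<t+\delta$, so $\mathbf x\in B_0^+$. Thus $G_B(\mathbf x)$ is a convex combination of numbers within $\eta$ of $f(\mathbf x)$, and is itself within $\eta$ of $f(\mathbf x)$. The leaf counts add.

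**Conclusion:** Take $B=[0,1]^p$, choosing the cuts independently of $f$. Since $2M\le N+1$, Eq. 3 shows that the number of parameters is less than

$$
2^{p+1}M^p\,np^{n-1}\le 2np^{n-1}(N+1)^p. \qquad\square
$$

The closest earlier proof is that of Zhu et al. [1, Appendix F]. It obtains a product of $p+n-1$ variables as a signed sum over $2^{p+n-1}$ leaves, then substitutes this module into the proof of Fan et al. [2, Theorem 1], which follows Yarotsky [3]. That proof builds a partition of unity from trapezoid functions, bounds the overlaps of their supports, and expands the localized Taylor polynomials into products. The substitution yields a sum of modules whose inputs include the trapezoid functions.

We keep the local Taylor polynomials of [2, 3]. Blending local polynomials with gates is also a known idea [5, 6]. The simplification is that Eq. 2 preserves an error bound at every node. This removes the product module, the trapezoid functions, the overlap estimate and the expansion into localized products, and it directly produces one PAM in the variable $\mathbf x$.

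## D Proof of Theorem 2

The mixing rule also proves the other expressiveness theorem of [1], without its assumptions of bounded input and bounded density. Branching on one neuron at a time is the idea of Lee and Jaakkola [7] and of [1, Appendix B].

**Theorem 2** (cf. [1, Theorem 3]) *For every feedforward ReLU network $f$ on $\mathbb R^p$, there are PAMs $G_1,G_2,\dots$ with affine leaves such that, for each $\mathbf x$, we have $G_k(\mathbf x)=f(\mathbf x)$ for all sufficiently large $k$. Consequently, $Pr(G_k(\mathbf x)=f(\mathbf x))\to1$ under any distribution of $\mathbf x$.*

**Proof:** We allow skip connections and induct on the number of ReLU units. If there are none, $f$ is affine and one leaf suffices.

Otherwise, the first unit computes $\mathrm{ReLU}(\ell(\mathbf x))$ with $\ell$ affine. Replacing its output by $\ell(\mathbf x)$ or by $0$ gives networks $f^+$ and $f^-$ with one unit fewer. Let $G_k^+$ and $G_k^-$ be their PAMs, and put $G_k=[k\ell;G_k^+,G_k^-]$.

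If $\ell(\mathbf x)\le0$, then $f(\mathbf x)=f^-(\mathbf x)$ and $G_k(\mathbf x)=G_k^-(\mathbf x)$ for all $k$. If $\ell(\mathbf x)>0$, then $f(\mathbf x)=f^+(\mathbf x)$ and $G_k(\mathbf x)=G_k^+(\mathbf x)$ for $k\ge1/\ell(\mathbf x)$. This completes the induction. Dominated convergence, applied to $\mathbb 1(G_k(\mathbf x)=f(\mathbf x))$, gives the last claim. □

## E Implementation Detail

This section relates the tree of Theorem 1 to two conventions of [1].

**Complete trees.** The trees in [1] are complete. To complete ours, attach a subtree below each leaf that is too shallow. The old leaf keeps its constant, all new values are fixed at zero, and all new splits share the parameters of the root. The output and the number of parameters are unchanged. The count in [1, Appendix F] likewise shares splits and omits fixed values.

Some convention of this kind is necessary, because the bound is false if every split of a complete tree is charged separately. Take $p=1$, $n\ge3$, $\epsilon=4/n!$ and $f(x)=e^{x-1}$. Then $N=1$ and the bound is $4n$. A complete tree with at most $4n$ splits has $D=O(\log n)$ levels. Its output has at most $8n$ breakpoints, so it is a polynomial of degree at most $D$ on some subinterval of $[0,1]$ of length $1/(8n+1)$.

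On that interval, take the $(D+1)$-th finite difference with step $h=1/((8n+1)(D+1))$. It vanishes for the PAM and is at least $h^{D+1}/e$ for $f$. The uniform error is therefore at least $(h/2)^{D+1}/e=\exp(-O(\log^2n))$, which exceeds $\epsilon$ for large $n$.

**Nonzero normal vectors.** The additions in Lemma 1 use $\ell\equiv\frac12$, that is, $W_i=0$, which Eq. 1 permits. If every split must be a proper hyperplane, use $\ell=\frac12+\tau x_1$ at those nodes. The attention scores converge uniformly on the cube as $\tau\to0$. The leaf constants are bounded uniformly over $F_{n,p}$, since they are fixed linear combinations of derivatives of $f$ at the cell centers. As $\eta<\epsilon$, one sufficiently small $\tau>0$ works for all $f$, with the same parameter count.

The version of the attention score that divides each factor by $\|W_i\|$ is then covered by rescaling the leaf constants.
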